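\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Not}[Def]{Notation}
\newtheorem{Ass}{Assumption}
\theoremstyle{plain}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Lem}[Def]{Lemma}
\theoremstyle{remark}
\newtheorem{Conc}[Def]{Conclusion}
\newtheorem{Rem}[Def]{Remark}
\newtheorem{Ex}[Def]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{\textbf{The Bakushinski{\u\i} veto for finitely many noisy data\\
and the price of an unknown noise level}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
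\textbf{Abstract.} We determine when the noise level $\delta$ is needed to solve a possibly nonlinear inverse problem from one vector of $d<\infty$ measurements. The noise has a positive density, the exact data form a Suslin set $D$, and errors are measured in probability for each fixed solution as $\delta\to0$. A purely data driven convergent method exists if and only if the solution map is regularizable and approximately continuous on $D$. Our main result concerns rates which vary with the solution. For a concave gauge $h$, three properties are equivalent: every method for every problem on $D$ can be imitated without $\delta$, with $h(\delta)$ in place of $\delta$ in its rates; some estimator of the noise level lies between $\delta$ and $h(\delta)$ up to bounded factors; and $D$ satisfies a geometric thinness condition. Nothing is lost exactly if $D$ is a countable union of uniformly porous sets. For $C^m$ models with $k<d$ parameters, the best power which can be guaranteed is $h(\delta)=\delta^{1-k/(md)}$. Finally, for every compact linear ill-posed problem in Hilbert spaces we construct a bounded noise distribution under which each optimal H\"older rate is attainable without $\delta$, but no two of them at once.
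\end{quote}

\section{Introduction}

We study inverse problems in which a solution $x=g(y)$ is to be recovered from one noisy observation $Y_\delta=y+\delta\Xi$ of the exact data $y$. The solution map $g$ may be nonlinear and discontinuous. Regularization methods use the noise level $\delta$ for two purposes. The first is to converge at all. The second is to adapt, that is, to converge faster if the solution happens to be a favourable one.

\medskip
For deterministic noise the Bakushinski{\u\i} veto \cite{Bak} excludes convergence without $\delta$ unless $g$ is continuous. Becker \cite{Bec} showed that for linear problems with random noise the answer depends on the admitted distributions. Her counterexample to the veto inserts an estimated noise level into Lepski{\u\i}'s principle, with a number of samples which grows as $\delta\to0$. She closed by asking about noise level estimation from a single data set, about the reaction of methods to an estimated level, and about the scope of the veto.

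\medskip
Positive results are available on average over the solution \cite{BR}, under structural conditions on the noise \cite{KN,KPP}, for repeated measurements \cite{HJP}, and for arbitrary compact operators under white noise \cite{Jahn}. They give sufficient conditions for linear problems, and they draw on an unbounded number of coefficients or repetitions. For a fixed number of data, noise level free procedures are known in special models such as sparse regression \cite{KK}, and Shen \cite{Shen} gives minimax bounds for estimating the level from one sample of a random signal. We look instead for necessary and sufficient conditions which cover all problems with a fixed number $d$ of data. In particular we ask whether a good purely data driven method \emph{has to} rest on the possibility of estimating $\delta$.

\medskip
The answer differs for the two purposes. Let the noise have a positive density, let the set $D\subseteq\R^d$ of exact data be a Suslin set, and measure errors in probability for each fixed $y\in D$. Theorem \ref{thm:veto} replaces the continuity in Bakushinski{\u\i}'s theorem by regularizability and approximate continuity. So the veto disappears on every null set $D$, although there are null sets on which no vanishing upper bound for $\delta$ can be estimated. For adaptation, estimation is indispensable. Our main result, theorem \ref{thm:main}, shows that the worst loss caused by not knowing $\delta$, taken over all problems and methods on $D$, equals the precision with which $\delta$ can be estimated. It describes both by the geometry of $D$. Theorem \ref{thm:smooth} finds the sharp exponent of this loss for smooth models with fewer parameters than data. Theorem \ref{thm:linear} shows that a veto against adaptation also occurs for linear problems in Hilbert spaces, under one specially constructed and completely known noise distribution.

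\medskip
One ingredient is classical. After the translation in section \ref{sec:density}, the convergence part of theorem \ref{thm:veto} is a vector-valued form of the extension theorems for approximately continuous functions \cite{PL,LMZ}, and we claim no novelty for that extension principle. To our knowledge the criterion for rates and theorems \ref{thm:main}, \ref{thm:smooth} and \ref{thm:linear} are new. We recall the classic notions in section \ref{sec:classic} and introduce the statistical ones in section \ref{sec:stat}. The results follow in sections \ref{sec:veto} to \ref{sec:linear}.

\section{Classic inverse problems}\label{sec:classic}

\begin{Not}
We write $|\cdot|$ for the Euclidean norm, $B(y,r)$ for the open ball and $\lambda$ for the Lebesgue measure in $\R^d$. The uniform distribution on a ball is
\[
\lambda_{y,r}(E):=\lambda(E\cap B(y,r))/\lambda(B(y,r)).
\]
A set $E$ has density zero at $y$ if $\lambda_{y,r}(E)\to0$ as $r\to0$.
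\end{Not}

\begin{Def}[Problem]
A problem on $D$ is a Borel map $g:D\to\X$, where $\X$ is a separable Banach space and $D\subseteq\R^d$ is a nonempty Suslin set, i.e.\ a continuous image of a complete separable metric space.
\end{Def}

Typically $D$ is the range of a forward map and $g$ is a generalized inverse. All Borel sets and their images under Borel maps are Suslin sets, and Suslin sets are Lebesgue measurable.

\begin{Def}[Rates and gauges]
A rate is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(2t)\le c\,\omega(t)$ for some $c$ and all $t$. The rate $\omega=0$ is allowed. A gauge is a continuous, concave and strictly increasing function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$.
\end{Def}

A gauge satisfies $h(Ct)\le Ch(t)$ for $C\ge1$ and $h(t)\ge h(1)t$ for $t\le1$. In particular $h$ and $\omega\circ h$ are rates.

\begin{Def}[Regularizability]\label{def:reg}
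A problem $g$ is regularizable if there are maps $R_\delta:\R^d\to\X$ such that for every $y\in D$
\[
e(y,\delta):=\sup_{|z-y|<\delta}\|R_\delta(z)-g(y)\|\to0\qquad(\delta\to0).
\]
It is regularizable with order $\omega$, where $\omega$ is a gauge, if we can achieve $e(y,\delta)=O(\omega(\delta))$ for every $y\in D$. The constant may depend on $y$.
\end{Def}

Evaluating $R_\delta$ at the midpoint of two distinct points $y,y'\in D$ gives
\begin{equation}\label{eq:two}
\|g(y)-g(y')\|\le e(y,|y-y'|)+e(y',|y-y'|).
\end{equation}

\begin{Thm}[Bakushinski{\u\i} veto \cite{Bak}]
If the maps $R_\delta$ in definition \ref{def:reg} can be chosen independent of $\delta$, then $g$ is continuous.
\end{Thm}

\begin{Ex}[Linear systems with a perturbed matrix]\label{ex:matrix}
Let $D$ consist of the pairs $(K,b)\in\R^{p\times q}\times\R^p$ for which $Kx=b$ is solvable, and let $g(K,b):=K^+b$. Given data $(K',b')$ at distance less than $\delta$, delete the singular values of $K'$ below $\delta$. For small $\delta$ the resulting matrix has the rank of $K$ and differs from $K$ by $O(\delta)$. As the generalized inverse is locally Lipschitz on matrices of fixed rank, $g$ is regularizable with order $\delta$. But $g(tK,tb)=g(K,b)$ for $t>0$, so $g$ is discontinuous at the origin. The veto applies for all $p$ and $q$.
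\end{Ex}

\section{Statistical inverse problems}\label{sec:stat}

\subsection{Statistical setting}

We observe $Y_\delta=y+\delta\Xi$ with $y\in D$ and $\delta>0$. Following \cite{Bec}, we let the distribution of $\Xi$ vary with $\delta$ within a class $\W$. This amounts to taking a supremum over $\W$, which we denote by $\sup_\W$.

\begin{Ass}\label{ass}
The class $\W$ is tight and uniformly absolutely continuous:
\[
\lim_{M\to\infty}\sup_\W\PP(|\Xi|\ge M)=0,\qquad
\lim_{t\to0}\ \sup_{\lambda(E)\le t}\ \sup_\W\PP(\Xi\in E)=0 .
\]
It contains a distribution $\gamma$ whose density is positive almost everywhere.
\end{Ass}

This assumption is in force up to the end of section \ref{sec:main}. It holds for Gaussian white noise and for any other single distribution with a positive density. No moments and no independence are required.

\begin{Def}[Methods]\label{def:method}
A method is a family of Borel maps $F_\delta:\R^d\to\X$, $\delta>0$. It is purely data driven if $F_\delta=F$ does not depend on $\delta$. It converges at $y\in D$ if
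\[
\lim_{\delta\to0}\sup_\W\PP\big(\|F_\delta(Y_\delta)-g(y)\|>\epsilon\big)=0\quad\text{for all }\epsilon>0,
\]
and it is convergent if this holds at every $y\in D$. For a rate $\omega$, it has order $\omega$ at $y$ if
\[
\lim_{C\to\infty}\limsup_{\delta\to0}\sup_\W\PP\big(\|F_\delta(Y_\delta)-g(y)\|>C\omega(\delta)\big)=0 .
\]
\end{Def}

Order $0$ means that the solution is found exactly with probability tending to one.

\begin{Def}[Estimators of the noise level]
Let $h$ be a gauge. A Borel map $\hat\delta:\R^d\to[0,\infty)$ is an estimator of precision $h$ on $D$ if for every $y\in D$
\[
\lim_{C\to\infty}\limsup_{\delta\to0}\sup_\W\PP\big(\hat\delta(Y_\delta)\notin[\delta/C,\,Ch(\delta)]\big)=0 .
\]
\end{Def}

\subsection{Reduction to Lebesgue density}\label{sec:density}

\begin{Lem}\label{lem:transfer}
Let $\epsilon>0$. The following holds with constants independent of $y$, $\delta$ and the measurable set $E$.
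\begin{compactenum}
\item There are $M\ge1$ and $\eta>0$ such that $\lambda_{y,M\delta}(E)\le\eta$ implies $\sup_\W\PP(Y_\delta\in E)\le\epsilon$.
\item Let $\Xi\sim\gamma$. For every $M\ge1$ there is $\eta>0$ such that $\PP(Y_\delta\in E)\le\eta$ implies $\lambda_{y,M\delta}(E)\le\epsilon$.
\end{compactenum}
\end{Lem}

\begin{proof}
After rescaling we have $y=0$ and $\delta=1$. In (1) choose $M$ by tightness and then $\eta$ by uniform absolute continuity. Part (2) is the absolute continuity of $\lambda_{0,M}$ with respect to $\gamma$.
\end{proof}

\begin{Conc}\label{conc:density}
Rates change only by a bounded factor when $\delta$ is replaced by $M\delta$. Hence lemma \ref{lem:transfer} yields the following criteria for a purely data driven method $F$ and an estimator $\hat\delta$.
\begin{compactenum}
\item $F$ converges at $y$ if and only if $\{\|F-g(y)\|>\epsilon\}$ has density zero at $y$ for all $\epsilon>0$.
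\item $F$ has order $\omega$ at $y$ if and only if
\[
\lim_{C\to\infty}\limsup_{r\to0}\lambda_{y,r}\big(\|F-g(y)\|>C\omega(r)\big)=0 .
\]
\item $\hat\delta$ has precision $h$ on $D$ if and only if
\[
\lim_{C\to\infty}\limsup_{r\to0}\lambda_{y,r}\big(\hat\delta\notin[r/C,Ch(r)]\big)=0\quad\text{for all }y\in D.
\]
\end{compactenum}
These conditions do not involve $\W$. The methods and estimators constructed below therefore work simultaneously for every noise distribution with a density, while the negative results hold already for Gaussian white noise. We will use the criteria without further comment.
\end{Conc}

\subsection{Relation between classic and statistical methods}

A given method may react badly to an estimated noise level, since that level is wrong and depends on the data. The next proposition repairs every method. The device is the metric median of Nemirovsky and Yudin \cite{NY}.

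\begin{Prop}[Stabilization]\label{prop:stab}
For every method $(F_\delta)$ there is a Borel map $(\delta,z)\mapsto R_\delta(z)\in\X$ such that for all $y\in D$ and $M\ge1$ the quantity
\[
\sup_{|z-y|<M\delta}\|R_\delta(z)-g(y)\|
\]
tends to zero with $\delta$ if $(F_\delta)$ converges at $y$, and is $O(\omega(\delta))$ if $(F_\delta)$ has order $\omega$ at $y$.
\end{Prop}

\begin{proof}
Let $t\in[\delta,2\delta)$ be an integer power of $2$, and round $z$ down coordinatewise to $w\in t\mathbb Z^d$. For $x\in\X$ put
\[
\psi(x):=\min\{s\ge0:\ \lambda_{w,t}(\|F_t-x\|\le s)\ge2/3\}.
\]
The function $\psi$ is Lipschitz. Two events of probability at least $2/3$ intersect, so $\|x-x'\|\le\psi(x)+\psi(x')$. In particular, if $\inf\psi=0$, then minimizing sequences converge and the infimum is attained. For each of the countably many pairs $(t,w)$ we can thus fix a point $x$ with $\psi(x)\le2\inf\psi$ and set $R_\delta(z):=x$. This defines a Borel map with
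\[
\|R_\delta(z)-g(y)\|\le3\psi(g(y)).
\]
If $|z-y|<M\delta$, then $B(w,t)\subseteq B(y,M't)$ with $M':=M+\sqrt d+1$. We apply lemma \ref{lem:transfer} (2) with $M'$ and $\epsilon:=(M')^{-d}/3$. It gives $\eta>0$ such that
\[
\sup_\W\PP\big(\|F_t(Y_t)-g(y)\|>s\big)\le\eta\quad\text{implies}\quad\psi(g(y))\le s .
\]
For small $\delta$ the premise holds with any fixed $s>0$ in the first case, and with $s=C\omega(t)$ for a suitable $C$ in the second.
\end{proof}

\section{The Bakushinski{\u\i} veto for finitely many noisy data}\label{sec:veto}

\begin{Thm}\label{thm:veto}
Let $g$ be a problem on $D\subseteq\R^d$ and let $\W$ satisfy assumption \ref{ass}.
\begin{compactenum}
\item A purely data driven convergent method exists if and only if $g$ is regularizable and approximately continuous on $D$, i.e.
\begin{equation}\label{eq:ap}
\lim_{r\to0}\lambda_{y,r}\big(\{z\in D:\|g(z)-g(y)\|>\epsilon\}\big)=0\quad\text{for all }y\in D,\ \epsilon>0 .
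\end{equation}
\item Let $\omega$ be a gauge. A purely data driven method with order $\omega$ at every $y\in D$ exists if and only if $g$ is regularizable with order $\omega$ and, for all $y\in D$,
\begin{equation}\label{eq:aprate}
\lim_{C\to\infty}\limsup_{r\to0}\lambda_{y,r}\big(\{z\in D:\|g(z)-g(y)\|>C\omega(r)\}\big)=0 .
\end{equation}
\end{compactenum}
\end{Thm}

\begin{Conc}\label{conc:null}
Every regularizable problem on $D$ has a purely data driven convergent method if and only if $\lambda(D)=0$. Indeed, (\ref{eq:ap}) and (\ref{eq:aprate}) hold trivially on a null set. Otherwise $D$ contains a density point $y_0$. The indicator function of $\{y_0\}$ is regularized by the indicator functions of $B(y_0,\delta)$ and violates (\ref{eq:ap}).
\end{Conc}

\begin{Ex}
The linear systems of example \ref{ex:matrix} can be solved without the noise level if and only if $p>q$, and then with order $\delta$. For $p>q$ the set $D$ lies in the null set of $p\times(q+1)$ matrices of rank at most $q$. For $p\le q$ it has full measure, and the homogeneity of $g$ contradicts (\ref{eq:ap}) at the origin. So the veto persists under Gaussian white noise for square systems, and one redundant equation lifts it.
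\end{Ex}

For the proof we need to identify, without $\delta$, the first member of a list of closed sets which contains $y$. The construction is a form of the Lusin--Menchoff property of Lebesgue density \cite{LMZ}.

\begin{Lem}[Identification]\label{lem:ident}
Let $A_1,A_2,\dots\subseteq\R^d$ be nonempty closed sets covering $D$, and put $i(y):=\min\{i:y\in A_i\}$. There is a Borel map $\hat\imath:\R^d\to\mathbb N$ such that $\{\hat\imath\ne i(y)\}\setminus D$ has density zero at $y$ for every $y\in D$.
\end{Lem}

\begin{proof}
The measure $\dist(z,A_i)^{-d-1}dz$ is locally finite on the open set $\R^d\setminus A_i$. By outer regularity there is an open set $U_i$ with
\[
D\setminus A_i\subseteq U_i\subseteq\R^d\setminus A_i
\qquad\text{and}\qquad
\int_{U_i\setminus D}\dist(z,A_i)^{-d-1}\,dz\le1 .
\]
Let $\hat\imath(z)$ be the first $i$ with $z\notin U_i$, and $\hat\imath(z):=1$ if there is none. Fix $y\in D$ and $i:=i(y)$. For small $r$ the ball $B(y,r)$ lies in all $U_l$ with $l<i$. Within this ball, $\hat\imath(z)\ne i$ thus implies $z\in U_i$. Since $\dist(z,A_i)<r$ on the ball, we get $\lambda(B(y,r)\cap U_i\setminus D)\le r^{d+1}$.
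\end{proof}

\begin{proof}[Proof of theorem \ref{thm:veto}]
\emph{Necessity.} Let $F$ be a method as in (1) or (2). Proposition \ref{prop:stab} with $M=1$ gives the asserted regularizability. Apply the Lebesgue density theorem to the preimages under $F$ of a countable base of $\X$. It shows that for almost every $y$ all sets $\{\|F-F(y)\|>\epsilon\}$ have density zero at $y$. Comparison with conclusion \ref{conc:density} (1) yields $F=g$ almost everywhere on $D$. Now (\ref{eq:ap}) and (\ref{eq:aprate}) follow from conclusion \ref{conc:density} (1) and (2).

\emph{Sufficiency.} We set $F:=g$ on $D$. The error there is controlled by (\ref{eq:ap}) or (\ref{eq:aprate}), so it remains to define $F$ outside $D$. A final change on a null set makes $F$ Borel. Empty sets are omitted from the covers below.

For (2) let
\[
D_i:=\{y\in D:\ e(y,\delta)\le i\,\omega(\delta)\text{ for all }\delta\le1/i\},\qquad A_i:=\overline{D_i}.
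\]
These sets cover $D$. By (\ref{eq:two}) the restriction of $g$ to $D_i$ extends to a map $g_i:A_i\to\X$ with
\[
\|g_i(y)-g_i(y')\|\le2i\,\omega(|y-y'|)\quad\text{for }|y-y'|<1/i .
\]
For $y\in A_i\cap D$ we let $y'\to y$ within $D_i$ in (\ref{eq:two}) and obtain $g_i(y)=g(y)$. Let $p_i(z)$ be the lexicographically first nearest point of $A_i$, which is a Borel function of $z$. With $\hat\imath$ from lemma \ref{lem:ident} put
\[
F(z):=g_{\hat\imath(z)}\big(p_{\hat\imath(z)}(z)\big),\qquad z\notin D.
\]
If $\hat\imath(z)=i(y)=i$ and $|z-y|<r<1/(2i)$, then $|p_i(z)-y|<2r$. Hence $\|F(z)-g(y)\|\le4i\,\omega(r)$, and $F$ has order $\omega$ at $y$.

For (1) we fix $n\in\mathbb N$ and use
\[
D_i:=\{y\in D:\ e(y,\delta)\le2^{-n}\text{ for all }\delta\le1/i\},\qquad A_i:=\overline{D_i}.
\]
Let $p_i(z)$ be the first element $p$ of a fixed dense sequence in $D_i$ with $|z-p|<\dist(z,A_i)+1/(2i)$. Suppose $y\in A_i\cap D$ and $|z-y|<1/(4i)$, so that $|p_i(z)-y|<1/i$. We apply (\ref{eq:two}) to the pairs $(y,y')$ and $(y',p_i(z))$ and let $y'\to y$ within $D_i$. This gives $\|g(p_i(z))-g(y)\|\le3\cdot2^{-n}$. By lemma \ref{lem:ident} the Borel map $H_n(z):=g(p_{\hat\imath(z)}(z))$ therefore satisfies, for each $y\in D$,
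\[
\|H_n(z)-g(y)\|\le3\cdot2^{-n}\quad\text{for }z\notin D\cup E_{n,y},
\]
where $E_{n,y}$ has density zero at $y$.

Let $\tau_n(x):=x$ if $\|x\|\le6\cdot2^{-n}$ and $\tau_n(x):=0$ otherwise. Outside $D$ we define
\[
F:=H_1+\sum_{n\ge1}\tau_n(H_{n+1}-H_n).
\]
Outside $D\cup E_{1,y}\cup\dots\cup E_{N,y}$ no term with $n<N$ is truncated. There we have $\|F-H_N\|\le12\cdot2^{-N}$ and thus $\|F-g(y)\|\le15\cdot2^{-N}$. As $N$ is arbitrary, $F$ converges at $y$.
\end{proof}

\section{Adaptation and the estimation of the noise level}\label{sec:main}

Theorem \ref{thm:veto} treats one rate, fixed in advance for all of $D$. A method which knows $\delta$ can have many different orders at different points. We now ask whether all of them can be kept.

\subsection{The price of an unknown noise level}

\begin{Def}[Thin sets]\label{def:thin}
Let $h$ be a gauge. A closed set $A\subseteq\R^d$ is $h$-thin at $y\in A$ if
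\[
\lim_{\epsilon\to0}\limsup_{r\to0}\lambda_{y,r}\big(\{z:\ h(\dist(z,A))<\epsilon r\}\big)=0 .
\]
The set $D$ is $h$-thin if it is covered by countably many closed sets $A$, each of which is $h$-thin at every point of $A\cap D$.
\end{Def}

\begin{Thm}[Main result]\label{thm:main}
Let $D\subseteq\R^d$ be a nonempty Suslin set, let $h$ be a gauge and let $\W$ satisfy assumption \ref{ass}. The following statements are equivalent.
\begin{compactenum}
\item There is an estimator of the noise level of precision $h$ on $D$.
\item For every problem on $D$ and every method $(F_\delta)$ there is a purely data driven method $F$ with this property: for all $y\in D$ and all rates $\omega$, if $(F_\delta)$ has order $\omega$ at $y$, then $F$ has order $\omega\circ h$ at $y$.
\item The set $D$ is $h$-thin.
\end{compactenum}
\end{Thm}

The two extreme cases have a familiar meaning. A set is uniformly porous if there is $c\in(0,1)$ such that every ball of radius $r\le c$ contains a ball of radius $cr$ which misses the set.

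\begin{Prop}\label{prop:geometry}\hfill
\begin{compactenum}
\item $D$ is $h$-thin for $h(\delta)=\delta$ if and only if it is a countable union of uniformly porous sets.
\item $D$ is $h$-thin for some gauge $h$ if and only if it is covered by countably many closed null sets.
\end{compactenum}
\end{Prop}

\begin{proof}
(1) Let $A$ be the closure of a uniformly porous set. It is uniformly porous with the same $c$. Take an integer $b>2\sqrt d/c$. If a cube of side at most $c$ is divided into $b^d$ equal subcubes, one of them misses $A$. We start from the cube of side $4r\le c$ centered at $y$ and subdivide $n$ times. At most $(b^d-1)^n$ of the resulting cubes meet $A$, so
\[
\lambda_{y,r}\big(\dist(\cdot,A)<b^{-n}r\big)\le C_d(1-b^{-d})^n .
\]
Hence $A$ is thin at each of its points.

Conversely, let $A$ be thin at each point of $A\cap D$. Let $D_m$ consist of those $y\in A\cap D$ for which every ball $B(y,r)$, $r\le1/m$, contains a point $w$ with $\dist(w,A)\ge r/m$. These sets cover $A\cap D$. Consider any ball $B(z,3r)$ with $r\le1/m$. Either $B(z,r)$ misses $D_m$, or it contains some $y\in D_m$, and then $B(w,r/m)\subseteq B(z,3r)$ misses $D_m$. So $D_m$ is uniformly porous.

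(2) Cover $D$ by compact null sets $A_i$. The volumes $v_i(\rho):=\lambda(\dist(\cdot,A_i)<\rho)$ vanish as $\rho\to0$. Let $h$ be the sum of the identity and the least concave majorant of $\sum_i2^{-i}\min(1,v_i^{1/d})$. This is a gauge with $v_i(\rho)=O(h(\rho)^d)$ for each $i$. Choosing $\rho$ with $h(\rho)=\epsilon r$, we see that the upper limit in definition \ref{def:thin} is $O(\epsilon^d)$ for $A=A_i$.

Conversely, if $A$ is $h$-thin at $y$, it has density zero at $y$. So $y$ belongs to one of the closed sets
\[
\{z\in A:\ \lambda_{z,r}(A)\le1/2\text{ for all }r\le1/m\},\qquad m\in\mathbb N.
\]
They contain no density point of $A$ and are therefore null sets.
\end{proof}

\begin{Rem}[Convergence without estimation]
Let $D$ be a dense $G_\delta$ set of measure zero. By conclusion \ref{conc:null} every regularizable problem on $D$ can be solved without $\delta$. By Baire's theorem $D$ is not covered by countably many closed null sets, so no estimator of any precision exists. The veto can thus fail where the estimation of the noise level is impossible.
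\end{Rem}

The proof of theorem \ref{thm:main} uses the following covering theorem.

\begin{Thm}[Solecki \cite{Sol}]\label{thm:sol}
Let $\mathcal I$ be a family of closed subsets of a complete separable metric space. A Suslin set which cannot be covered by countably many members of $\mathcal I$ contains a $G_\delta$ set with the same property.
\end{Thm}

\begin{proof}[Proof of theorem \ref{thm:main}]
$(3)\Rightarrow(1)$. Let $A_1,A_2,\dots$ be a cover as in definition \ref{def:thin}, and take $\hat\imath$ from lemma \ref{lem:ident}. We set
\[
\hat\delta(z):=h\big(\dist(z,A_{\hat\imath(z)})\big).
\]
By proposition \ref{prop:geometry} (2), $D$ is a null set. Hence $\{\hat\imath\ne i(y)\}$ has density zero at each $y\in D$. On the rest of $B(y,r)$ we have $\hat\delta\le h(r)$. The event $\hat\delta<r/C$ is controlled there by the thinness of $A_{i(y)}$ at $y$.

\medskip
$(1)\Rightarrow(2)$. Take $R_\delta$ from proposition \ref{prop:stab}. Put $F(z):=R_{\hat\delta(z)}(z)$, and $F(z):=0$ if $\hat\delta(z)=0$. Let $(F_\delta)$ have order $\omega$ at $y$ and fix $C\ge1$. If $z\in B(y,r)$ and $r/C\le\hat\delta(z)\le Ch(r)$, then $|z-y|<C\hat\delta(z)$. For small $r$, proposition \ref{prop:stab} with $M=C$ gives
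\[
\|F(z)-g(y)\|\le C'\omega(\hat\delta(z))\le C''\omega(h(r)),
\]
with constants independent of $z$ and $r$. By (1) the upper limit of the proportion of the other points of $B(y,r)$ vanishes as $C\to\infty$.

\medskip
$(2)\Rightarrow(3)$. Suppose that (2) holds and that $D$ is not $h$-thin. We derive a contradiction for the problem $g(y):=y$.

\emph{Step 1: Points at which thinness fails.} Let $\mathcal I$ consist of the closed sets $A$ which are $h$-thin at every point of $A\cap D$. Call a set small if countably many members of $\mathcal I$ cover it. By theorem \ref{thm:sol}, $D$ contains a $G_\delta$ set which is not small. We remove from it all balls with rational center and radius which meet it in a small set. The removed part is small. What remains is a nonempty $G_\delta$ set $G\subseteq D$ such that $G\cap V$ is not small for any rational ball $V$ meeting $G$.

Let $V_1,V_2,\dots$ be these balls and $A_l:=\overline{G\cap V_l}$. As $A_l\notin\mathcal I$, there are $q_l\in A_l\cap D$, $\eta_l>0$ and radii $0<r_{l,n}\le h(1)/n$ with
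\begin{equation}\label{eq:thick}
\lambda_{q_l,r_{l,n}}\big(h(\dist(\cdot,A_l))<r_{l,n}/n^2\big)\ge\eta_l\quad\text{for all }n\in\mathbb N.
\end{equation}

\emph{Step 2: An adaptive method which uses $\delta$.} Choose $t_n>0$ with $t_{n+1}\le t_n/2$ and $t_n\le r_{l,n}/n^2$ for all $l\le n$. The concave function $\omega(\delta):=\sum_n\min(\delta,t_n)$ is a rate. It satisfies $\omega(\delta)\to0$ and $\omega(\delta)/\delta\to\infty$ as $\delta\to0$. For $\delta\ge t_n$ we have $\omega(\delta)\le(n-1)\delta+2t_n\le(n+1)\delta$. Thus, for fixed $l$,
\begin{equation}\label{eq:slow}
\omega(r_{l,n}/n^2)=o(r_{l,n})\qquad(n\to\infty).
\end{equation}
In the manner of Hodges' estimator \cite{LeCam}, let $F_\delta(z)$ be the first $q_l$ with $|z-q_l|<\omega(\delta)$, and $F_\delta(z):=z$ if there is none. The error is at most $\omega(\delta)+\delta|\Xi|$, so this method has order $\omega$ everywhere. If $y=q_l$, then with probability tending to one $q_l$ passes the test and no earlier point different from $q_l$ does. So the method has order $0$ at each $q_l$. By (2) there is a purely data driven $F$ with order $\omega\circ h$ at every point of $D$ and
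\begin{equation}\label{eq:exact}
\lim_{r\to0}\lambda_{q_l,r}(F\ne q_l)=0\quad\text{for all }l .
\end{equation}

\emph{Step 3: Uniformity on a portion of $G$.} The sets
\[
G_m:=\big\{y\in G:\ \lambda_{y,\rho}\big(|F-y|\le m\,\omega(h(\rho))\big)\ge1/2\text{ for all }\rho\le1/m\big\}
\]
cover $G$. Baire's theorem applies to the $G_\delta$ set $G$ and yields $m$ and $l$ with $A_l\subseteq\overline{G_m}$.

\emph{Step 4: Comparison of two noise levels.} Write $q:=q_l$ and $r:=r_{l,n}$, and define $\rho\le1$ by $h(\rho)=r/n^2$. Then $\rho\le h(\rho)/h(1)=o(r)$ as $n\to\infty$. Let $n$ be so large that $\rho\le\min(r,1/m)$. Take a maximal subset $P$ of $G_m\cap B(q,2r)$ whose points have mutual distances at least $2\rho$.

Every $z\in B(q,r)$ with $\dist(z,A_l)<\rho$ is within $\rho$ of $G_m\cap B(q,2r)$, and hence within $3\rho$ of $P$. So (\ref{eq:thick}) gives $\#P\cdot(3\rho)^d\ge\eta_lr^d$. The balls $B(y,\rho)$, $y\in P$, are disjoint and lie in $B(q,3r)$. On at least half of each of them
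\[
|F(z)-z|\le s:=\rho+m\,\omega(r/n^2),
\]
and $s=o(r)$ by (\ref{eq:slow}). Consequently
\[
\lambda_{q,3r}\big(\{z:|F(z)-z|\le s\}\big)\ge\frac{\#P\cdot\rho^d}{2(3r)^d}\ge\frac{\eta_l}{2\cdot9^d}.
\]
But the set on the left is contained in $\{F\ne q\}\cup\{z:|z-q|\le s\}$. By (\ref{eq:exact}) and $s=o(r)$ its proportion tends to zero as $n\to\infty$. This contradiction completes the proof.
\end{proof}

\subsection{Smooth forward maps}

We now evaluate the price for models with finitely many parameters. It depends on the smoothness of the forward map, as in Sard's theorem.

\begin{Thm}\label{thm:smooth}
Let $1\le k<d$, $m\in\mathbb N$ and $\theta:=1-k/(md)$. Consider $D=T(\Omega)$ for a map $T:\Omega\to\R^d$ on an open set $\Omega\subseteq\R^k$, where $T$ need not be injective.
\begin{compactenum}
\item If $T$ is real analytic, the statements of theorem \ref{thm:main} hold with $h(\delta)=\delta$.
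\item If $T$ is of class $C^m$, they hold with $h(\delta)=\delta^\theta$.
\item There is a $C^m$ map for which they fail with $h(\delta)=\delta^{\theta'}$ for all $\theta'\in(\theta,1]$. There is a $C^\infty$ map for which they fail with $h(\delta)=\delta$.
\end{compactenum}
\end{Thm}

We need a special case of Yomdin's bound for near-critical values. For $m=1$ it is just the Lipschitz property.

\begin{Lem}[Yomdin \cite{Yom}; see also {\cite[chapter 9]{YC}}]\label{lem:yom}
Let $\phi$ be a $C^m$ map from a closed ball in $\R^n$ to a Euclidean space, with derivatives up to order $m$ bounded by $K$. For $0<\rho\le1$ the set $\phi(\{\|\phi'\|\le K\rho^{1-1/m}\})$ is covered by $C\rho^{-n/m}$ balls of radius $\rho$. The constant $C$ depends only on $K$, $m$, the dimensions and the ball.
\end{Lem}

\begin{proof}[Proof of theorem \ref{thm:smooth}]
(1) The image of a compact cube under a real analytic map is a finite union of analytic submanifolds \cite{Hardt}. Their dimensions are less than $d$, because the image is a null set. Such a manifold is locally contained in a Lipschitz graph over a hyperplane, which is uniformly porous. So proposition \ref{prop:geometry} (1) applies.

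\medskip
(2) Consider a point at which $T'$ has rank $j\in\{0,\dots,k\}$. After a permutation of the coordinates of $\R^d$, the inverse function theorem gives a $C^m$ chart in which
\[
T(u,v)=(u,\phi(u,v)),\qquad u\in\R^j,\ v\in\R^{k-j},
\]
on a neighbourhood of a product $P$ of closed balls. In this chart the rank equals $j$ exactly where $\partial_v\phi=0$. Hence $D$ is covered by countably many compact sets of the form
\[
A=\{(u,\phi(u,v)):\ (u,v)\in P,\ \partial_v\phi(u,v)=0\}.
\]
Let $y\in A$ and $0<\rho\le r\le1$. Among the $u$-coordinates of $A\cap B(y,2r)$ choose a $\rho$-net of at most $C(r/\rho)^j$ points $u'$. If $\partial_v\phi(u,v)=0$ and $|u-u'|\le\rho$, then
\[
|\phi(u,v)-\phi(u',v)|\le C\rho\qquad\text{and}\qquad\|\partial_v\phi(u',v)\|\le C\rho^{1-1/m}.
\]
The second bound holds since $\partial_v\phi$ is bounded for $m=1$ and Lipschitz for $m\ge2$. We apply lemma \ref{lem:yom} to each $\phi(u',\cdot)$; for $j=k$ there is just one value to cover. It follows that $C(r/\rho)^j\rho^{-(k-j)/m}$ balls of radius $C\rho$ cover $A\cap B(y,2r)$. Therefore
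\[
\lambda_{y,r}\big(\dist(\cdot,A)<\rho\big)\le C(\rho/r)^{d-j}\rho^{-(k-j)/m}.
\]
For $\rho^\theta=\epsilon r$ with $\epsilon\le1$, the right hand side equals $C\epsilon^{d-j}\rho^{j(d-k)/(md)}\le C\epsilon$. So $A$ is $h$-thin at $y$.

\medskip
(3) We build $T$ on $\Omega=\R^k$ as a sum of smooth functions, starting from $T=0$ and the cube $[0,1]^k$. A \emph{step} with base $b$ and amplitude $a$ acts on a family of disjoint closed cubes of side $\ell$ as follows.
\begin{compactitem}
\item Divide each cube into $b^{dk}$ subcubes $Q$ of side $\ell/b^d$, and label them bijectively by vectors $w(Q)\in\{0,\dots,b^k-1\}^d$.
\item Add $a\sum_Qw(Q)\chi_Q$ to $T$. Here $\chi_Q$ is a rescaled copy of a fixed smooth bump, supported in the interior of $Q$ and equal to $1$ on the concentric cube of side $\ell':=\ell/(2b^d)$.
\item Pass to the family of these concentric cubes.
\end{compactitem}
The added function has $C^m$ norm at most $C_m\,ab^k(\ell')^{-m}$.

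Stage $n=2,3,\dots$ consists of $I_n$ steps with base $n$ and amplitudes $\rho_nn^{k(I_n-1)},\dots,\rho_nn^k,\rho_n$. The numbers $I_n$ and $\rho_n$ are chosen below. The side length after stage $n$ is $\ell_n=\ell_{n-1}(2n^d)^{-I_n}$, where $\ell_1=1$. Since $n^k\le(2n^d)^m$, the bound for the last step is the largest. The whole stage thus has $C^m$ norm at most
\begin{equation}\label{eq:norm}
C_mI_nn^k\rho_n\ell_n^{-m}.
\end{equation}
Put $N_n:=n^{kI_n}$ and $r_n:=N_n\rho_n$. Our choices will satisfy $\rho_n\le\ell_n$, so that $r_n\le\ell_{n-1}$ is summable. Every sequence of labels determines nested cubes. Evaluating $T$ at their common point shows that $D$ contains all sums
\[
\sum_{n\ge2}\rho_nw_n,\qquad w_n\in\Lambda_n:=\{0,\dots,N_n-1\}^d .
\]

We claim that $D$ is not $h$-thin if $h(\rho_n)=o(r_n)$. Given a countable closed cover of $D$, we apply Baire's theorem in the compact space $\prod_n\Lambda_n$. Some member $A$ of the cover contains all sums with certain prescribed digits $w_2,\dots,w_{n_0}$. Let $y\in A\cap D$ be the one whose later digits vanish. For $n>n_0$ we have $y+\rho_n\Lambda_n\subseteq A$. Hence $h(\dist(\cdot,A))\le\sqrt d\,h(\rho_n)=o(r_n)$ on the cube $y+[0,r_n]^d$. This cube occupies the proportion $2^{-d}$ of $B(y,r_n)$, so $A$ is not $h$-thin at $y$. The claim follows.

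For the $C^m$ example let $\rho_n:=\ell_n^{m+1/n}$, and take $I_n\ge\log(1/\ell_{n-1})$ so large that $I_nn^k\ell_n^{1/n}\le2^{-n}$. Then (\ref{eq:norm}) is summable, and
\[
\frac{\log N_n}{\log(1/\rho_n)}
=\frac{kI_n\log n}{(m+1/n)\big(I_n\log(2n^d)+\log(1/\ell_{n-1})\big)}\longrightarrow\frac{k}{md}.
\]
Thus $r_n=\rho_n^{\theta+o(1)}$, and $\rho_n^{\theta'}=o(r_n)$ for all $\theta'>\theta$.

For the $C^\infty$ example take $I_n:=1$ and $\rho_n:=\ell_n^n$. Then (\ref{eq:norm}) is summable for every $m$, and $\rho_n=n^{-k}r_n=o(r_n)$.
\end{proof}

\section{A veto against adaptation for linear problems}\label{sec:linear}

We return to the setting of \cite{Bec}. Let $T:\mathbb H_1\to\mathbb H_2$ be a compact linear operator between separable Hilbert spaces, with nonclosed range $\mathcal R(T)$ and singular system $(s_j;v_j,u_j)$. We observe $Y_\delta=Tx+\delta\Xi$ and use definition \ref{def:method} with $\mathbb H_2$ in place of $\R^d$. The class $\W$ now consists of one known distribution.

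Let $X_\nu$ be the range of $(T^*T)^{\nu/2}$. If $\|\Xi\|\le1$ and $\delta$ is known, spectral cut-off with the discrepancy principle attains the classic optimal order $\delta^{\nu/(\nu+1)}$ on $X_\nu$, simultaneously for all $\nu>0$ \cite[chapter 4]{EHN}.

\begin{Thm}\label{thm:linear}
For every such $T$ there is a symmetric noise distribution with $\|\Xi\|\le1$ and independent coefficients $\langle\Xi,u_j\rangle$ such that the following holds for all $\nu>0$.
\begin{compactenum}
\item Some purely data driven method has order $\delta^{\nu/(\nu+1)}$ at every $x\in X_\nu$.
\item Suppose that a purely data driven method has, at every $x\in X_\nu$, order $\delta^{\kappa(x)}$ for some $\kappa(x)>0$. Then there is a finite linear combination of the $v_j$ at which it has no order $\delta^\kappa$ with $\kappa>\nu/(\nu+1)$.
\end{compactenum}
In particular, no purely data driven method attains the order in (1) for two different values of $\nu$.
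\end{Thm}

\begin{proof}
Starting from $L_1:=1$, choose inductively numbers $L_n$ and increasing indices $j_n$ such that $\sigma_n:=s_{j_n}$ satisfies
\[
\log(1/\sigma_n)\ge(n+1)L_n,\qquad L_{n+1}\ge2^nn\log(1/\sigma_n).
\]
Then $L_n\ge n$. Let $\xi_n$ be independent symmetric random variables with $-\log|\xi_n|$ uniform on $[L_n,2L_n]$. We put $\Xi:=\sum_n\xi_nu_{j_n}$, so that $\|\Xi\|\le1$. The density of $\xi_n$ equals $1/(2L_n|t|)$ on its support, and its variation is at most $2e^{2L_n}\le2/\sigma_n$. For the total variation distance of distributions we obtain
\begin{equation}\label{eq:tv}
\TV(\xi_n+a,\xi_n)\le|a|/\sigma_n,\qquad\TV(t\xi_n,\xi_n)\le|\log t|/L_n\qquad(a\in\R,\ t>0).
\end{equation}

(1) The support of $\Xi$ is compact. It misses $\mathcal R(T)$ because $|\xi_n|\ge\sigma_n$ for all $n$. Its multiples by factors in $[0,1]$ therefore form a compact set $S$ with $S\cap\mathcal R(T)=\{0\}$. The sets $B_i:=\{(T^*T)^{\nu/2}w:\|w\|\le i\}$, $i\in\mathbb N$, are compact and convex, and $T$ is injective on their union $X_\nu$.

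Given $Y$, take the first $i$ with $Y\in TB_i+S$. Let $F(Y)$ be Ivanov's quasi-solution on $B_i$, i.e.\ the minimizer of $\|Tx'-Y\|$ over $x'\in B_i$. If there is no such $i$, put $F(Y):=0$. This is a Borel map.

Let $i$ be the first index with $x\in B_i$. For $\delta\le1$ we have $Y_\delta\in TB_i+S$. For $l<i$ the closed set $TB_l+S$ does not contain $Tx$. So the index $i$ is selected for small $\delta$, and then $\|TF(Y_\delta)-Tx\|\le2\delta$. The interpolation inequality gives
\[
\|F(Y_\delta)-x\|\le(2i)^{1/(\nu+1)}(2\delta)^{\nu/(\nu+1)}.
\]

(2) Let $F$ be the method. The set $M:=\{\sum_nx_nv_{j_n}:|x_n|\le2^{-n}\sigma_n^\nu\}\subseteq X_\nu$ is compact in the metric $\sum_n|x_n-x_n'|$. By (\ref{eq:tv}),
\[
\TV(Tx+\delta\Xi,\,Tx'+\delta\Xi)\le\delta^{-1}\sum_n|x_n-x_n'|\qquad(x,x'\in M).
\]
Hence the sets
\[
M_m:=\big\{x\in M:\ \PP\big(\|F(Tx+\delta\Xi)-x\|\le\delta^{1/m}\big)\ge3/4\text{ for all }\delta\le1/m\big\}
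\]
are closed. They cover $M$ by hypothesis. By Baire's theorem some $M_m$ has an interior point $x^0$ relative to $M$. We may assume that $x^0$ has finitely many nonzero coefficients and that $|x_n^0|<2^{-n}\sigma_n^\nu$ for all $n$, since such points are dense.

We compare the noise levels $r_n:=2^{-n}\sigma_n^{1+\nu}$ and $\rho_n:=\sigma_n^n$. Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and consider the random solution
\[
x^{(n)}:=x^0+r_n\sum_{i\le n}\sigma_i^{-1}\xi_i'v_{j_i}.
\]
The $n$ added coefficients are bounded by $2^{-n}\sigma_n^\nu$. So for large $n$ all realizations of $x^{(n)}$ lie in $M_m$. Moreover
\[
\|x^{(n)}-x^0\|\ge2^{-n}e^{-2L_n}\sigma_n^\nu=:2b_n,\qquad b_n=\sigma_n^{\nu+o(1)}=r_n^{\nu/(\nu+1)+o(1)}.
\]
For large $n$ we have $\rho_n\le1/m$ and $\rho_n^{1/m}\le b_n$. Conditioning on $x^{(n)}$ yields
\begin{equation}\label{eq:far}
\PP\big(\|F(Tx^{(n)}+\rho_n\Xi)-x^0\|\ge b_n\big)\ge3/4 .
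\end{equation}
These data are almost indistinguishable from $Tx^0+r_n\Xi$. Both have independent coefficients. We use the first bound of (\ref{eq:tv}) for $i\le n$, conditionally on $\xi_i$, and the second for $i>n$. For large $n$ this gives
\[
\TV\big(Tx^{(n)}+\rho_n\Xi,\ Tx^0+r_n\Xi\big)
\le\frac{n\rho_n}{r_n\sigma_n}+\sum_{i>n}\frac{n\log(1/\sigma_n)}{L_i}
\le n2^n\sigma_n^{n-2-\nu}+2^{1-n},
\]
which tends to zero. With (\ref{eq:far}) we conclude that $\PP(\|F(Tx^0+r_n\Xi)-x^0\|\ge b_n)\ge1/2$ for large $n$. Since $b_n/r_n^\kappa\to\infty$ for every $\kappa>\nu/(\nu+1)$, assertion (2) follows. The last statement holds because $x^0$ belongs to every $X_{\nu'}$.
\end{proof}

\section{Conclusion}

For finitely many data and noise with a positive density, the role of the noise level is governed by the set of exact data. It is dispensable for the convergence of all regularizable problems exactly on null sets. It has a vanishing upper estimate exactly on subsets of countable unions of closed null sets. It is dispensable for all rates of all methods exactly on countable unions of uniformly porous sets. In this setting the strategy of estimating the level first, as in \cite{Bec}, works for every method after stabilization. No other strategy guarantees a smaller loss for all problems and methods at once.

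\medskip
Our statements hold in probability and for each fixed solution. The constants depend on the solution, and the general constructions are existence proofs and not numerical procedures. Several questions remain. Which conditions replace ours for the mean squared error? What is the analogue of theorem \ref{thm:veto} for singular noise distributions? And for which distributions on a Hilbert space does the veto of theorem \ref{thm:linear} hold?

\end{document}
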